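# The Estimation Error of the Kernel Loss: A Threshold in the Kernel Width

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel loss of Keene and Welper trains a neural network on $N$ local averages of the target, taken with the heat kernel at time $t$ around random points of a $D$-dimensional sphere. It was introduced as a substitute for point samples. We show that it can be strictly better than point samples, and we determine when. For Sobolev smoothness $s$, the best possible worst case error drops from $(\log N/N)^{s/D}$, the rate of random point samples, to $N^{-s/D}$, the rate of optimal linear measurements, as $t$ passes through the order $(\log N)^{1/D}N^{-2/D}$. On the circle the transition is sharp and occurs at $t=\pi^2\log N/N^2$. Above the threshold and for $s\le (D+1)/2$, gradient descent on one layer of a wide, deep ReLU network attains the optimal rate for all targets simultaneously.

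## 1 Introduction

We study the training of a network $f_\theta$ on the unit sphere $\mathbb S\subset\mathbb R^d$, of dimension $D=d-1\ge1$, with the *kernel loss*

$$\ell^k(\theta)=\frac1{2N}\sum_{i=1}^N\langle k_t(x_i,\cdot),f_\theta-f\rangle^2 . \tag{1}$$

Here $f$ is the target, the $x_i$ are independent and uniform, and $k_t$ is the heat kernel. Keene & Welper use this loss because their targets are too rough to have point values, and they treat the blur as an error that vanishes for $t\to0$. We ask whether the blur can instead be an advantage, and how wide the kernel must be for that to happen.

### 1.1 Literature Review

**Gradient Descent:** Building on Welper (2024), Keene & Welper bound the squared generalization error of gradient descent on (1) by $m^{-a}+N^{-c}$ for width $m$. They assume $s<1/2$, smooth activations and coercivity of the neural tangent kernel (NTK) of Jacot et al. (2018). For $d=3$ and the limiting value $s=1/2$ they report $c=0.0033$, whereas the best conceivable exponent is $1/2$. For a fixed target and noisy point samples, minimax rates are known for deep networks of polynomial width (Zhou et al., 2026). Our setting is exact data and guarantees that hold for all targets at once.

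**Random Samples:** No $N$ linear measurements recover the unit ball of $H^s$ with an $L_2$ error below the order $N^{-s/D}$. For $s>D/2$, evenly spread point samples attain this rate. Random point samples do not, because their largest hole forces an error of order $(\log N/N)^{s/D}$ on every algorithm (Krieg & Sonnleitner, 2021). The general theory of independent random measurements loses the same logarithm and also needs $s>D/2$ (Krieg & Ullrich, 2021; Sonnleitner & Ullrich, 2023). Testing against Gaussian white noise avoids the logarithm, but it is not local and fails for $s\le D/2$ (Hinrichs et al., 2021).

**Heat Flow and Wide Kernels:** Aldroubi et al. (2020) study the admissible gaps in space-time sampling of diffused bandlimited functions. Iosevich et al. (2026) show that diffusion reduces the number of random samples needed to recover the diffused state. Karvonen & Särkkä (2019) study very wide Gaussian kernels at fixed points. We have not found the dependence of the Sobolev recovery error on $t$ for random centers in the literature.

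### 1.2 New Contributions

Let $t_N=(\log N)^{1/D}N^{-2/D}$. We show that the smallest worst case error $e_s$ obtainable from the data in (1) satisfies, for every $s>0$,

$$e_s\sim\begin{cases}(\log N/N)^{s/D}, & N^{-2/D}\le t\le c_d\,t_N,\\ N^{-s/D}, & t\ge C_d\,t_N .\end{cases} \tag{2}$$

**Blur Removes the Logarithm:** Above the threshold, local averages at random points are as good as the best $N$ linear measurements, up to constants. The whole logarithmic factor disappears while $t$ changes by a constant factor. The critical width $\sqrt{t_N}$ is the geometric mean of the typical sample spacing and the radius of the largest hole. It is therefore much smaller than the holes.

**Sharp Threshold:** On the circle, $c_d$ and $C_d$ can both be taken arbitrarily close to $\pi^2$.

**Optimization:** Gradient descent attains the rate $N^{-s/D}$ for $s\le d/2$, with no coercivity assumption. Near the threshold, polynomial width and polynomially many steps suffice.

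### 1.3 Overview

**Wide Kernels:** We balance an exponentially large polynomial sampling constant against the Gaussian decay of the heat kernel's eigenvalues. This idea comes from control theory (Lebeau & Robbiano, 1995). The sampling constant is bounded by a local Remez argument in the spirit of Kovrijkine (2001), using the discrete inequality of Yomdin (2011).

**Narrow Kernels:** We place a bump in a hole and cancel its averages exactly at all samples. The difficulty is that random samples form clusters. We sort them into separated sets by a recursion similar to parking on a tree (Goldschmidt & Przykucki, 2019).

**The Circle:** The upper bound uses Jensen's formula on an optimized analytic disc. The lower bound uses an explicit quadrature domain (Sakai, 1982) and Hörmander's $\bar\partial$ estimate with a singular weight, as in the interpolation theory of Berndtsson & Ortega-Cerdà (1995).

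## 2 Main Results

### 2.1 Setup

**Notations** The relations $\lesssim,\gtrsim,\sim$ and the letters $c,C$ hide constants that may depend on $d$, $s$ and other fixed parameters, but not on $N$, $t$, the width or the target. *With high probability* means with probability tending to one as $N\to\infty$. Throughout, $N$ is sufficiently large and

$$\delta=N^{-1/D},\qquad R=(\log N)^{1/D},\qquad \tau=t/\delta^2,\qquad t_N=R\delta^2 . \tag{3}$$

We write $\|\cdot\|$ for the $L_2$ norm of the uniform probability measure and $|\cdot|$ for Euclidean norms. If $u_l$ is the component of $u$ in the spherical harmonics of degree $l$, then

$$\|u\|_s^2=\sum_l(1+l)^{2s}\|u_l\|^2,\qquad K_tu(x):=\langle k_t(x,\cdot),u\rangle=\sum_le^{-tl(l+d-2)}u_l(x).$$

Let $\Pi_n$ be the polynomials of degree at most $n$ on $\mathbb S$ and $P_n$ the orthogonal projection onto them. For $n\ge d$ and $p\in\Pi_n$,

$$\|K_t^{-1}p\|\le e^{2tn^2}\|p\|,\qquad \|p\|_s\lesssim n^s\|p\|,\qquad \|u-P_nu\|\le n^{-s}\|u\|_s . \tag{4}$$

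**Estimation Error** Let $X=\{x_1,\dots,x_N\}$ and $Su=N^{-1/2}(K_tu(x_i))_{i=1}^N$, so that $\ell^k(\theta)=\frac12|S(f_\theta-f)|^2$. The loss depends on $f$ only through $Sf$. The smallest worst case error of any method $\mathcal A:\mathbb R^N\to L_2$ is

$$e_s(X,t):=\inf_{\mathcal A}\sup_{\|f\|_s\le1}\|f-\mathcal A(Sf)\|=\sup\{\|u\|:\ \|u\|_s\le1,\ Su=0\}. \tag{5}$$

The equality is standard: no method distinguishes $u$ from $-u$ if $Su=0$, and the interpolant of minimal $H^s$ norm attains the bound. Since $\dim\Pi_{C/\delta}>N$, we always have $e_s\gtrsim\delta^s$.

**Network** We use the architecture of Keene & Welper with $\sigma=\mathrm{ReLU}$, fixed depth $L\ge2$ and hidden layers of width $m$:

$$f^1(x)=W^0x,\qquad f^{\ell+1}(x)=m^{-1/2}W^\ell\sigma(f^\ell(x)),\qquad f_\theta=f^{L+1}. \tag{6}$$

The entries of $W^L$ are independent random signs and all other entries are independent standard Gaussians.

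**Training** Only $\theta=W^{L-1}$ is trained. With the convention $\dot\sigma(0)=0$, the iterates and residuals are

$$\theta^{n+1}=\theta^n-\gamma\nabla\ell^k(\theta^n),\qquad \kappa^n=f_{\theta^n}-f . \tag{7}$$

### 2.2 Result I: The Threshold

**Theorem 2.1.** *For every $d\ge2$ there are constants $0<c_d\le C_d<\infty$ such that for every $s>0$, with high probability:*

1. *$e_s(X,t)\sim N^{-s/D}$ for all $t\ge C_dt_N$.*
2. *$e_s(X,t)\gtrsim(\log N/N)^{s/D}$ for all $0<t\le c_dt_N$. The reverse inequality holds if in addition $t\ge N^{-2/D}$.*

The proof is in Appendices B and C. The first part has no upper limit on $t$, so it includes a fixed kernel that does not shrink with $N$.

**Theorem 2.2.** *For $d=2$ and every $0<\epsilon<1$, Theorem 2.1 holds with $c_2=(1-\epsilon)\pi^2$ and $C_2=(1+\epsilon)\pi^2$.*

The proof is in Appendix D. Just below the threshold, the obstruction we construct is a region where the samples thin out gradually. Its prescribed empty part is only a small fraction of the largest gap.

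### 2.3 Result II: Gradient Descent

**Theorem 2.3.** *Let $0<s\le d/2$ and let $C_d$ be as in Theorem 2.1 or 2.2. There is $A>0$ such that the following holds for every fixed $A'\ge A$. Assume $t\ge C_dt_N$ and*

$$0<\gamma\le(\log N)^{-2},\qquad \delta^{-d}e^{A\tau}\le\gamma n\le\delta^{-d}e^{A'\tau},\qquad m\ge(\gamma n)^{70}. \tag{8}$$

*Then, with high probability over the samples and the initial weights, for all $f\in L_2$ with $\kappa^0\in H^s$ and $\|\kappa^0\|\le N$,*

$$\|\kappa^n\|\lesssim N^{-s/D}\|\kappa^0\|_s .$$

The proof is in Appendix E. For $t\sim t_N$ the training time $\gamma n$ is polynomial in $N$, and for $d\ge3$ it is $N^{d/D+o(1)}$.

**Remark 2.4.** The event does not depend on $f$, so we may replace $f$ by $f+f_{\theta^0}$. This amounts to training the centered network $f_\theta-f_{\theta^0}$, and it gives the error $N^{-s/D}\|f\|_s$. For $D/2<s\le d/2$, this network beats *every* algorithm that uses the point values $f(x_i)$ by the factor $(\log N)^{s/D}$ in the worst case.

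### 2.4 Sketch of Proof

In units of $\delta$, the largest holes have radius of order $R$. A bump in such a hole contributes about $e^{-cR^2/\tau}$ to the data. Cancelling this contribution with frequencies of order $1/\delta$ costs a factor $e^{C\tau+CR}$. The two effects balance at $\tau\sim R$.

Call a set *$h$-separated* if its pairwise geodesic distances are at least $h$. Above the threshold we find constants $\eta,c\in(0,1]$ and an $\eta\delta$-separated set $Y\subset X$ such that

$$K_tu|_Y=0\quad\Longrightarrow\quad\|P_{c/\delta}u\|\le\tfrac12\|u\| . \tag{9}$$

From this we derive the sampling inequality

$$\|u\|\lesssim\delta^s\|u\|_s+e^{A\tau/2}|Su|,\qquad u\in H^s . \tag{10}$$

For $Su=0$ it bounds $e_s$. Applied with $s=d/2$, the smoothness associated with the NTK, it controls gradient descent.

### 2.5 Extensions

**Higher Dimensions** For $d\ge3$ we locate the threshold only up to a constant factor. We have not proved that it is sharp.

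**Noise and Width** All results concern exact averages. Inequality (10) allows data errors to be amplified by $e^{A\tau/2}$, which is $N^{o(1)}$ near the threshold if $d\ge3$. The exponent $70$ in (8) is not optimized. Unlike the theorem of Keene & Welper, Theorem 2.3 does not cover under-parametrized networks.

## 3 Conclusion

Blurring random samples slightly beyond their typical spacing removes the logarithmic loss caused by their holes. The improvement sets in abruptly, at an explicit width on the circle, and gradient descent on the kernel loss realizes it.

# A Polynomials and Random Points

We write $B(x,r)$ for geodesic caps and $|F|_Y^2=N^{-1}\sum_{y\in Y}F(y)^2$.

## A.1 Separated Sets

**Lemma A.1.** *For $p\in\Pi_n$ write $p(\exp_xv)=\sum_jp_{x,j}(v)$, with $p_{x,j}$ a homogeneous polynomial of degree $j$ on the tangent space at $x$. Then $M_j(x):=\max_{|v|=1}|p_{x,j}(v)|$ satisfies $\|M_j\|\le2^{jD}n^j\|p\|/j!$.*

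*Proof.* The expansion converges because $\exp_xv$ is entire in $v$. For $|v|=1$, the number $j!\,p_{x,j}(v)$ is the $j$th derivative at zero of $\vartheta\mapsto p(x\cos\vartheta+v\sin\vartheta)$, a trigonometric polynomial of degree at most $n$. The uniform measure on pairs $(x,v)$ is invariant under the geodesic flow. By Parseval's identity on great circles, the mean square of $j!\,p_{x,j}(v)$ is therefore at most $n^{2j}\|p\|^2$.

For fixed $x$, the function $p_{x,j}$ lies in an orthogonally invariant space of dimension at most $2^{jD}$. In such a space the squared maximum over $|v|=1$ is at most the dimension times the mean square. $\square$

Let $Y$ be $\delta$-separated, $p\in\Pi_n$ and $r=\frac12\min\{\delta,1/n\}$. The caps $B(y,r)$ are disjoint, and $|p(y)|\le\sum_jM_j(x)r^j$ for $x\in B(y,r)$. Integration gives $|p|_Y\lesssim(1+n\delta)^{D/2}\|p\|$.

Hence the degrees in $(2^ja/\delta,2^{j+1}a/\delta]$ contribute at most $C(1+2^{j+1}a)^{D/2}e^{-4^ja^2\tau}\|u\|$ to $|K_tu|_Y$. Summing over $j\ge0$, for $\tau\ge1$ and $a>0$ we obtain

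$$|K_tu|_Y\lesssim\|u\|\ \text{ for all }u,\qquad |K_tu|_Y\le C_ae^{-a^2\tau}\|u\|\ \text{ for }u\perp\Pi_{a/\delta}. \tag{11}$$

**Lemma A.2.** *There is $\Lambda_0=\Lambda_0(d)$ with the following property. If $Y$ is $h$-separated, $h\le1$, $\Lambda\ge\Lambda_0$ and $b\in\mathbb R^Y$, then some $p\in\Pi_{\Lambda/h}$ satisfies*

$$p|_Y=b,\qquad \|p\|_\infty\le(1+C/\Lambda)\max_y|b_y|,\qquad \|p\|\lesssim h^{D/2}|b| .$$

*Proof.* Let $n=\lceil\Lambda/(dh)\rceil$ and $\vartheta=\operatorname{dist}(x,y)$. The Jackson kernel

$$J(x,y)=\Big(\frac{\sin(n\vartheta/2)}{n\sin(\vartheta/2)}\Big)^{2d}\le\min\Big\{1,\Big(\frac{\pi}{n\vartheta}\Big)^{2d}\Big\}$$

has degree $d(n-1)\le\Lambda/h$, with $J(y,y)=1$ and $\int J(\cdot,y)\lesssim h^D$. At most one point of $Y$ is closer than $h/2$ to $x$, and $O(2^{jD})$ points are within $2^jh$. Hence $\sum_yJ(x,y)\le1+C/\Lambda$ for all $x$.

In particular, the symmetric matrix $[J(y,y')]$ is within $C/\Lambda\le1/2$ of the identity on $\ell_\infty$ and on $\ell_2$. Solve $p|_Y=b$ with $p=\sum_y\alpha_yJ(\cdot,y)$. The uniform bound follows, and the $L_2$ bound follows from $p^2\le2\sum_y\alpha_y^2J(\cdot,y)$. $\square$

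## A.2 Sample Geometry

The numbers of i.i.d. points in disjoint sets are *negatively associated* (Joag-Dev & Proschan, 1983). That is, $\mathbb E\prod_jg_j\le\prod_j\mathbb Eg_j$ whenever the $g_j\ge0$ depend on disjoint groups of these counts and are all increasing or all decreasing. In particular, Chernoff bounds apply to the number of occupied sets.

**Lemma A.3.** *There is $C_0\ge1$ such that, with high probability:*

1. *Every cap of radius $R\delta$ contains $O(\log N)$ samples.*
2. *Some $\delta$-separated $Y\subset X$ has at least $\log N$ points in every cap of radius $C_0R\delta$.*

*Proof.* Fix a maximal $3\delta$-separated set $Z$. It has $O(N)$ points. The first claim follows from Chernoff's bound for the caps $B(z,2R\delta)$, $z\in Z$, and a union bound.

For the second, choose one sample from each occupied cap $B(z,\delta)$. These samples are $\delta$-separated, and each cap is occupied with probability at least $c$. Every $B(z,C_0R\delta/2)$ contains at least $cC_0^D\log N$ of the small caps. For large $C_0$, the probability that fewer than $\log N$ of them are occupied is at most $N^{-2}$. A union bound over $z\in Z$ finishes the proof. $\square$

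By the first claim, a greedy coloring splits $X$ into $O(\log N)$ sets that are $\delta$-separated. For $\tau\ge1$, (11) then gives

$$\|S\|\lesssim\sqrt{\log N},\qquad |Su|\le C_a\sqrt{\log N}\,e^{-a^2\tau}\|u\|\ \text{ for }u\perp\Pi_{a/\delta}. \tag{12}$$

# B Upper Bounds

## B.1 Sampling Inequalities

The first lemma is a special case of the inequality of Yomdin (2011). We include the short argument.

**Lemma B.1.** *Let $Z$ be an $h$-separated subset of the Euclidean unit ball $U\subset\mathbb R^D$ with at least $\alpha h^{-D}$ points. There are $c_\alpha,C_\alpha>0$ such that $\max_U|g|\le e^{C_\alpha k}\max_Z|g|$ for all polynomials $g$ of degree at most $k$, where $1\le k\le c_\alpha/h$.*

*Proof.* Let $M>\max_Z|g|$. The balls of radius $h/2$ around $Z$ are disjoint, lie in $2U$ and have total volume $\gtrsim\alpha$. Each of them either lies in $E=\{|g|\le M\}\cap2U$ or meets $\{g^2=M^2\}$.

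For $kh\le1$, the $h$-neighborhood of the zero set of a nonzero polynomial of degree at most $2k$ has volume $O(kh)$ in $2U$ (Wongkew, 1993). Hence $\operatorname{vol}E\gtrsim\alpha$ if $c_\alpha$ is small. Now apply the inequality

$$\max_{2U}|g|\le\Big(\frac{4D\operatorname{vol}(2U)}{\operatorname{vol}E}\Big)^k\sup_E|g|$$

of Brudnyi & Ganzburg (1973), and let $M$ decrease to $\max_Z|g|$. $\square$

**Lemma B.2.** *Let $Y$ be as in Lemma A.3. There are $a_0,C_1>0$ such that $\|p\|\le e^{C_1aR}|p|_Y$ for all $1/R\le a\le a_0$ and $p\in\Pi_{a/\delta}$.*

*Proof.* Let $r=C_0R\delta$ and $n=a/\delta$. For an integer $k$ chosen below, set

$$\omega(x)^2=\frac2{\log N}\sum_{y\in Y\cap B(x,r)}p(y)^2,\qquad \varrho(x)=\sum_{j>k}M_j(x)r^j .$$

At least $\frac12\log N=\frac12C_0^{-D}(r/\delta)^D$ points of $Y\cap B(x,r)$ satisfy $|p(y)|\le\omega(x)$. Their images under $r^{-1}\exp_x^{-1}$ are $\delta/r$-separated, because $\exp_x$ is $1$-Lipschitz. Apply Lemma B.1 to these images and the Taylor polynomial $\sum_{j\le k}p_{x,j}(r\,\cdot)$. If $k\le c_\alpha C_0R$, this gives

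$$|p(x)|\le e^{C_\alpha k}\big(\omega(x)+\varrho(x)\big).$$

We have $\|\omega\|\lesssim|p|_Y$. Choose $k=\lceil C_2nr\rceil$ with $C_2=4\cdot2^De^{1+C_\alpha}$. Since $nr=C_0aR\ge1$, we have $k\lesssim aR$, so $k$ is admissible if $a_0$ is small. Lemma A.1 and $j!\ge(j/e)^j$ yield

$$e^{C_\alpha k}\|\varrho\|\le e^{C_\alpha k}\sum_{j>k}(2^De/C_2)^j\|p\|\le\tfrac13\|p\| .$$

Take $L_2$ norms and absorb this term on the left. $\square$

**Lemma B.3.** *If an $\eta\delta$-separated set $Y\subset X$ satisfies (9), then (10) holds for every $s>0$, with $A=4\Lambda_0^2/\eta^2$.*

*Proof.* By Lemma A.2, some $p\in\Pi_{\Lambda_0/(\eta\delta)}$ agrees with $K_tu$ on $Y$ and has $\|p\|\lesssim|Su|$. By (4), the function $g=K_t^{-1}p$ satisfies $\|g\|+\delta^s\|g\|_s\lesssim e^{A\tau/2}|Su|$. Property (9) applies to $u-g$ and gives

$$\|u-g\|\le2\|(I-P_{c/\delta})(u-g)\|\lesssim\delta^s\|u-g\|_s .$$

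The triangle inequality yields (10). $\square$

## B.2 Proof of the Upper Bounds in Theorem 2.1

Let $Y$ be as in Lemma A.3 and suppose $K_tu|_Y=0$. Put $p=K_tP_{a/\delta}u$, so that $|p|_Y=|K_t(I-P_{a/\delta})u|_Y$.

*Wide kernels.* Take $a=a_0$. By (4), Lemma B.2 and (11),

$$\|P_{a/(2\delta)}u\|\le e^{a^2\tau/2}\|p\|\lesssim e^{C_1aR-a^2\tau/2}\|u\| .$$

For $\tau\ge4C_1R/a_0$ the factor on the right tends to zero. This proves (9), hence (10), and by (5) the bound $e_s\lesssim\delta^s$.

*Narrow kernels.* Let $1\le\tau\le R^2$ and take $a=1/R$. The same three estimates give

$$\|P_{a/\delta}u\|\lesssim\|p\|\lesssim\|(I-P_{a/\delta})u\|\le(R\delta)^s\|u\|_s .$$

Therefore $e_s\lesssim(R\delta)^s=(\log N/N)^{s/D}$. $\square$

# C Lower Bounds

## C.1 Lagrange Polynomials for Random Points

**Lemma C.1.** *Fix $x\in\mathbb S$ and draw at most $N$ i.i.d. points with density at most $2$. There are constants $B,C$, depending only on $d$, such that for $1\le z\le1/\delta$ the following holds with probability at least $1-Ce^{-z}$. Some $p\in\Pi_{B/\delta}$ vanishes at all the points and satisfies*

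$$p(x)=1,\qquad \|p\|\le N^{-1/2}e^{Cz^2}.$$

*Proof.* 1. *Sorting the points.* Consider nested grids of cubes in $\mathbb R^d$ with $x$ as a vertex and side lengths $h_j=2^j\delta\le1$, $j\ge0$. Call a cube *central* if $x$ is one of its vertices. A non-central cube of level $j$ has distance at least $h_j$ from $x$, and all its children are non-central.

A non-central cube $Q$ of level $0$ receives the points it contains. One of level $j\ge1$ receives the points passed on by its $2^d$ children. The cube keeps up to $b+j$ points, where $b$ is a large fixed integer, and passes on the remaining $Z_Q$.

The number of points in a cube of level $0$ is binomial with bounded mean, so its exponential moment is bounded. Use $e^{(v-w)_+}\le1+e^{v-w}$ and negative association. For large $b$, induction over $j$ gives

$$\mathbb Ee^{Z_Q}\le1+e^{-b-j}\max\{C,2^{2^d}\}\le2 .$$

A point is never kept only if it lies in a central cube of level $0$ or is passed on by a maximal non-central cube. These cubes are disjoint, and $O(1)$ of them per level meet the sphere. The number $Z$ of such leftover points therefore satisfies

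$$\mathbb Ee^Z\lesssim\prod_j(1+Ce^{-j})^C\lesssim1 .$$

2. *Kept points.* Classify the points kept at level $j$ by the parity of their cube's position and by their index within the cube. This gives $2^d(b+j)$ classes. Each class, together with $x$, is $h_j$-separated.

Lemma A.2 with $\Lambda=2^{j/2}\Lambda_0$ provides a polynomial that equals one at $x$ and vanishes on the class. Its degree is at most $\Lambda_02^{-j/2}/\delta$ and its supremum is at most $1+C2^{-j/2}$. Since $\sum_j(b+j)2^{-j/2}<\infty$, the product over all classes has degree $O(1/\delta)$ and supremum $O(1)$.

3. *Leftover points.* With probability at least $1-Ce^{-z}$, we have $Z\le z$ and no point is within $\delta e^{-z}$ of $x$. For a leftover point $y$ at distance $\vartheta$ from $x$, take the polynomial

$$\frac{1-\cos(n\operatorname{dist}(\cdot,y))}{1-\cos(n\vartheta)}\in\Pi_n,\qquad n=\Big\lfloor\min\Big\{\frac1{z\delta},\frac\pi\vartheta\Big\}\Big\rfloor\ge1 .$$

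As $e^{-z}/(2z)\le n\vartheta\le\pi$, it is bounded by $e^{Cz}$. The product of these factors has degree at most $1/\delta$ and supremum at most $e^{Cz^2}$.

Finally, multiply both products by the polynomial of Lemma A.2 for $Y=\{x\}$, $h=\delta$, $\Lambda=\Lambda_0$ and value one. Its $L_2$ norm is $O(N^{-1/2})$. $\square$

## C.2 Proof of the Lower Bound in Theorem 2.1

1. *A good hole.* Let $r=c_1R\delta$, with $c_1$ so small that a cap of radius $2r$ has measure at most $\log N/(2N)$. Fix $\gtrsim N/\log N$ disjoint caps of this radius. The expected number $M$ of empty ones is $\gtrsim\sqrt N/\log N$. By negative association the variance is at most $M$, so with high probability at least $M/2$ caps are empty.

For an empty cap with center $o$, set $\rho_i=\operatorname{dist}(x_i,o)/\delta\ge2c_1R$. Call the cap *good* if $\sum_ie^{-\rho_i}\le1$ and, for every $i$, there is $p_i\in\Pi_{B/\delta}$ with

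$$p_i(x_i)=1,\qquad p_i(x_j)=0\quad(j\ne i),\qquad \|p_i\|\le N^{-1/2}e^{C\rho_i}.$$

Given that the cap is empty, the samples are i.i.d. with density at most $2$. Apply Lemma C.1 conditionally on $x_i$, with $z=\sqrt{\rho_i}$, and apply Markov's inequality to the sum. The conditional probability that the cap is not good is

$$\lesssim\int_{2c_1R}^\infty\big(e^{-\sqrt\rho}+e^{-\rho}\big)\rho^{D-1}\,d\rho\to0 .$$

Thus the expected number of empty caps that are not good is $o(M)$. By Markov's inequality, a good cap exists with high probability.

2. *An invisible function.* Let $0\le b\le1$ be a rescaled smooth bump supported in $B(o,r)$ for a good cap, with

$$\|b\|\sim r^{D/2}\gtrsim N^{-1/2},\qquad \|b\|_s\lesssim r^{-s}\|b\| .$$

For $t\le1$ we have $k_t(x,y)\lesssim t^{-D/2}e^{-\operatorname{dist}(x,y)^2/(5t)}$ (Li & Yau, 1986). Since $x_i$ is at distance at least $\rho_i\delta/2$ from the support of $b$, this gives $|K_tb(x_i)|\lesssim e^{-c\rho_i^2/\tau}$. Define

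$$g=\sum_iK_tb(x_i)\,K_t^{-1}p_i .$$

Then $S(b-g)=0$, and by (4),

$$\|g\|+\delta^s\|g\|_s\lesssim N^{-1/2}\sum_i\exp\big(2B^2\tau+C\rho_i-c\rho_i^2/\tau\big).$$

If $\tau\le c_dR$, then $\tau\le c_d\rho_i/(2c_1)$. For small $c_d$ every exponent is therefore at most $-2\rho_i$, and the right side is at most $N^{-1/2}e^{-2c_1R}$.

Since $R^se^{-2c_1R}\to0$, the function $u=b-g$ satisfies $\|u\|\sim\|b\|$ and $\|u\|_s\lesssim r^{-s}\|b\|$. By (5), $e_s\gtrsim(R\delta)^s$. $\square$

# D The Circle

Let $d=2$, so that $R=\log N$, and write $t=\alpha\pi^2t_N$. By Appendices B and C we may assume that $\alpha$ lies in a fixed compact subset of $(0,\infty)$. It remains to prove (9) for $\alpha\ge1+\epsilon$ and the lower bound for $\alpha\le1-\epsilon$.

Rescale the circle to length $\mathcal L=N/R$. There are then $R$ samples per unit length on average, and the heat time becomes $\alpha/(4R)$. For $u=\sum_\omega\hat u(\omega)e^{i\omega x}$, the function $F=K_tu$ is entire in $z=x+iy$. Parseval's identity gives

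$$e^{-2Ry^2/\alpha}\|F(\cdot+iy)\|^2=\sum_\omega|\hat u(\omega)|^2\exp\Big(-\frac{2R}\alpha\Big(y+\frac{\alpha\omega}{2R}\Big)^2\Big)\le\|u\|^2 . \tag{13}$$

## D.1 Above the Threshold

1. *The analytic disc.* Let $\alpha\ge1+\epsilon$ and $\beta=1+\epsilon/2$. The sum of $2\lambda/(k+\lambda)^2$ over all odd $k\ge1$ is at least $\lambda/(1+\lambda)$. We can therefore fix $\lambda>0$ and a finite set of odd $k$ such that

$$Q:=\beta\sum_k\frac{2\lambda}{(k+\lambda)^2}>1 .$$

Put $a_k=2\beta/(k+\lambda)$ and $\phi(\zeta)=\sum_ka_k\zeta^k$. This polynomial is odd and increasing on $[-1,1]$. Let $g=-\log|\phi^{-1}|$ on $\phi((-1,1))$ and $g=0$ elsewhere on $\mathbb R$. Then

$$\int(1-e^{-\lambda g})\,dx=\int_{-1}^1(1-|\zeta|^\lambda)\phi'(\zeta)\,d\zeta=2Q,\qquad \sum_ka_k^2=\frac{2\beta Q}\lambda .$$

2. *Counting zeros.* For a large fixed integer $q$, divide the circle into $qN$ equal cells and delete the last fraction $1/q$ of each. Let $Y$ consist of one sample from every occupied reduced cell. In the original units $Y$ is $q^{-2}\delta$-separated. Each reduced cell is occupied with probability at least $(1-2/q)/q$.

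For $x$ in cell $i$, monotonicity of $g$ gives

$$G(x):=\sum_{a\in Y}g(a-x)\ \ge\ G_i:=\sum_jg\Big(\frac{|j|+1}{qR}\Big)\mathbf 1[\text{reduced cell }i+j\text{ is occupied}] .$$

Negative association and convergence of Riemann sums yield

$$\mathbb Ee^{-\lambda G_i}\le\exp\big(-2(1-2/q)QR+o(R)\big).$$

Hence $\Pr[G_i\le QR/\lambda]\le N^{-(1-4/q)Q+o(1)}$. Choose $q$ with $(1-4/q)Q>1$. By a union bound over the cells, $G\ge QR/\lambda$ everywhere with high probability.

3. *Jensen's formula.* Suppose $F=K_tu$ vanishes on $Y$. Apply Jensen's formula to $\zeta\mapsto F(x+\phi(\zeta))$ on the unit disc, followed by the inequality between geometric and arithmetic means. The mean of $(\operatorname{Im}\phi)^2$ on the unit circle is $\frac12\sum_ka_k^2$, so

$$|F(x)|^2\le\exp\Big(-2G(x)+\frac R\alpha\sum_ka_k^2\Big)\int_0^{2\pi}|F(x+\phi(e^{i\vartheta}))|^2\,e^{-2R(\operatorname{Im}\phi(e^{i\vartheta}))^2/\alpha}\,\frac{d\vartheta}{2\pi}.$$

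Integrating over $x$ and using (13), we obtain

$$\|K_tu\|\le\exp\Big(-\frac{QR}\lambda\Big(1-\frac\beta\alpha\Big)\Big)\|u\|\le e^{-c'R}\|u\| .$$

Since $\tau\lesssim R$, (4) gives $\|P_{c/\delta}u\|\le e^{2c^2\tau-c'R}\|u\|\le\frac12\|u\|$ for small $c$. This is (9). $\square$

## D.2 A Depleted Region

Let $h(\rho)=\rho\log\rho-\rho+1$ be the Poisson rate function. In this subsection $\Delta$ is the distributional Laplacian on $\mathbb C$, and $\rho\,dx$ denotes a measure on the real axis.

**Lemma D.1.** *Let $0<\beta,\eta<1$. There are $x_*>0$, an even function $\rho:[-x_*,x_*]\to[0,1]$ and a continuous function $W\ge0$ on $\mathbb C$, both vanishing for $|x|\le\eta$, such that*

$$\Delta W\le\frac2\beta-2\pi\rho\,dx,\qquad \int_{-x_*}^{x_*}h(\rho)\,dx\le\beta+4\eta .$$

*For fixed $\beta$ we have $x_*\to\infty$ as $\eta\to0$.*

*Proof.* 1. *The domain.* The function

$$\psi(\zeta)=\beta\int_\eta^{1/\eta}\frac{e^{-\xi}}{\zeta+\xi}\,d\xi$$

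is holomorphic near the closed right half-plane, including infinity. For $\zeta=iv$, its real part decreases strictly in $|v|$ and its imaginary part has the sign of $-v$. It is thus injective on the boundary. By the argument principle, it maps the half-plane conformally onto a bounded Jordan domain $\Omega\subset\{x>0\}$, symmetric about the real axis.

Define $\rho_0(\psi(\xi))=e^{-\xi}$ for $\eta\le\xi\le1/\eta$, and $\rho_0=0$ elsewhere. On the imaginary axis, $\overline{\psi(\zeta)}=\psi(-\zeta)$. For $g$ holomorphic near $\bar\Omega$, the formulas of Stokes and Cauchy give

$$\int_\Omega g\,dA=\frac1{2i}\oint g(\psi(\zeta))\,\psi(-\zeta)\,\psi'(\zeta)\,d\zeta=-\pi\beta\int_\eta^{1/\eta}e^{-\xi}g(\psi(\xi))\,\psi'(\xi)\,d\xi=\pi\beta\int g\rho_0\,dx .$$

2. *The potential.* Let

$$W_0(z)=\frac1{\pi\beta}\int_\Omega\log|z-a|\,dA(a)-\int\log|z-a|\,\rho_0(a)\,da .$$

Then $\Delta W_0=\frac2\beta\mathbf 1_\Omega-2\pi\rho_0\,dx$. The preceding identity with $g=\log(z-\cdot)$ shows that $W_0=0$ outside $\bar\Omega$.

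The derivative $\partial_yW_0$ is continuous for $y>0$ and harmonic in $\Omega\cap\{y>0\}$. It vanishes on $\partial\Omega\cap\{y>0\}$. At the real axis its upper limit is at most zero, because the area term tends to zero by symmetry and the line term is nonpositive. The maximum principle gives $\partial_yW_0\le0$ for $y>0$. Since $W_0$ vanishes for large $y$ and is symmetric, $W_0\ge0$.

Set

$$W(z)=W_0(z-\eta)+W_0(-z-\eta),\qquad \rho(x)=\rho_0(|x|-\eta),\qquad x_*=\eta+\psi(\eta).$$

The two copies of $\Omega$ are disjoint, which gives the bound on $\Delta W$. Also $\psi(\eta)\ge\frac\beta2\int_\eta^1e^{-\xi}\xi^{-1}d\xi\to\infty$ as $\eta\to0$.

3. *The rate.* We have $h(0)=1$, $\psi(1/\eta)\le\eta$ and $h(e^{-\xi})=\int_0^\xi\zeta e^{-\zeta}d\zeta$. By Fubini's theorem,

$$\int_0^{\psi(\eta)}h(\rho_0)\,dx\le\eta+\int_0^\infty\zeta e^{-\zeta}\psi(\zeta)\,d\zeta\le\eta+\beta\int_0^\infty\!\!\int_0^\infty\frac{\zeta\,e^{-\zeta-\xi}}{\zeta+\xi}\,d\xi\,d\zeta=\eta+\frac\beta2 .$$

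Adding both sides of the origin and the interval $[-\eta,\eta]$ proves the claim. $\square$

We extend $X$ periodically to $\mathbb R$ and let $\mu$ be $R^{-1}$ times its counting measure.

**Lemma D.2.** *There is $r=r(\epsilon)>0$ such that the following holds with high probability, after a rotation of the circle. The disc $|z|\le4r$ contains no sample, and there is a lower semicontinuous, locally integrable $w:\mathbb C\to[0,\infty]$ that vanishes on this disc and satisfies*

$$\Delta w\le\frac2{1-\epsilon}-\frac\epsilon2-2\pi\mu . \tag{14}$$

*Proof.* Apply Lemma D.1 with $\beta=1-\epsilon/2$ and with $\eta$ so small that $\beta+4\eta<1$.

1. *Distant samples.* For $a\in X$ with $|a|>x_*$, let

$$w_a(z)=\log\frac{|a|}{2|z-a|}-\frac12+\frac{2|z-a|^2}{a^2}\quad\text{for }|z-a|<|a|/2,$$

and $w_a=0$ elsewhere. Then $w_a\ge0$, and $\Delta w_a$ is at most $8/a^2$ minus a point mass $2\pi$ at $a$.

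By Lemma A.3, every unit interval contains $O(R)$ samples. So for any choice of origin, the locally finite sum $w_2=R^{-1}\sum_aw_a$ satisfies

$$\Delta w_2\le C/x_*-2\pi\mu|_{\{|x|>x_*\}} .$$

Fix $\eta$ so small that also $C/x_*\le\epsilon/4$.

2. *Choice of the origin.* Fix a finite partition of $[-x_*,x_*]$ into intervals $I$, with $\pm\eta$ among the endpoints. With high probability, $X$ can be embedded in a Poisson process on the circle with mean $N+N^{2/3}$.

By Stirling's formula and convexity of $h$, this process has exactly $\lfloor R\int_I\rho\rfloor$ points in every $I$ with probability at least

$$\exp\Big(-R\int_{-x_*}^{x_*}h(\rho)\,dx-o(R)\Big)\ge N^{-\beta-4\eta-o(1)} .$$

There are $\gtrsim N/R$ disjoint translates of the window, and they are independent. With high probability one of them has this property. We take its center as the origin.

Then $\mu(I)\le\int_I\rho$ for all $I$. Add a multiple of Lebesgue measure on each $I$ to obtain a measure $\nu\ge\mu|_{[-x_*,x_*]}$ with $\nu(I)=\int_I\rho$. It has no mass in $(-\eta,\eta)$.

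3. *Nearby samples.* Let $w_1(z)=\int\log|z-a|\,(\rho(a)\,da-d\nu(a))$. Given $\epsilon_1>0$, a sufficiently fine partition ensures

$$w_1\ge-\epsilon_1\ \text{ on }\mathbb C,\qquad |w_1|\le\epsilon_1\ \text{ for }|z|\le\eta/2 .$$

To see this, replace $\log|\cdot|$ by $\log\max\{|\cdot|,v\}$, where $0<v<\eta/2$. This raises the integral against $\nu$, raises the integral against $\rho$ by at most $2v$, and changes neither for $|z|\le\eta/2$. The new kernel is $1/v$-Lipschitz, so its two integrals differ by at most $2x_*/v$ times the mesh size. Choose first $v$ and then the mesh size small.

Let $0\le\chi_1\le1$ be a smooth cutoff that is zero for $|z|\le\eta/8$ and one for $|z|\ge\eta/4$. Since $w_1$ is harmonic for $|z|<\eta/2$, interior derivative estimates give

$$\Delta[\chi_1(w_1+\epsilon_1)]\le C_\eta\epsilon_1+2\pi(\rho\,dx-\nu).$$

Choose $\epsilon_1$ with $C_\eta\epsilon_1\le\epsilon/4$. The function $w=W+\chi_1(w_1+\epsilon_1)+w_2$ is nonnegative, vanishes for $|z|\le4r:=\eta/8$, and satisfies $\Delta w\le2/\beta+\epsilon/2-2\pi\mu$. Since $2/\beta+\epsilon\le2/(1-\epsilon)$, this implies (14). $\square$

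## D.3 Below the Threshold

Let $\alpha\le1-\epsilon$ and work on the event of Lemma D.2.

1. *The bump.* Fix a real, nonzero $b\in C_c^\infty(-r,r)$. Its heat evolution on the line is

$$F_0(z)=\sqrt{R/(\pi\alpha)}\int e^{-R(z-a)^2/\alpha}\,b(a)\,da .$$

Repeated integration by parts against the factor $e^{2iRya/\alpha}$ gives, for every $M$,

$$|F_0(z)|\,e^{-Ry^2/\alpha}\le C_M\sqrt R\,(1+\sqrt R\,|y|)^{-M}\,e^{-R(|x|-r)_+^2/2}.$$

For $|z|\ge3r$, the left side is therefore $O((R|z|)^{-M})$ for every $M$.

2. *The correction.* Fix an integer $p\ge s+1$ and set

$$\Psi=2R\big(y^2/\alpha-w\big)-(p+2)\log(1+|z|^2).$$

By (14), $\Delta\Psi\ge\epsilon R-4(p+2)+4\pi R\mu\ge4\pi R\mu$ for large $N$. Thus $\Psi$ is subharmonic. Moreover, $e^{-\Psi}$ is at least a positive multiple of $|z-a|^{-2}$ near each $a\in X$, so it is not integrable there.

Hörmander (1990, Theorem 4.4.2) states that for subharmonic $\Psi$, the equation $\bar\partial v=g$ has a solution with

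$$\int|v|^2e^{-\Psi}(1+|z|^2)^{-2}\,dA\le\int|g|^2e^{-\Psi}\,dA$$

whenever the right side is finite. We take $g=F_0\,\bar\partial\chi$, where $\chi$ is smooth, equals one for $|z|\le3r$, and is supported in $|z|<4r$. Since $w=0$ there, the right side is $O(R^{-M})$ for every $M$.

The function $F=\chi F_0-v$ is entire. Near a sample it equals $-v$, so the finite weighted integral forces $F|_X=0$. Using $w\ge0$ and the first step, the entire function $E=F-F_0=-(1-\chi)F_0-v$ satisfies

$$\int|E|^2e^{-2Ry^2/\alpha}(1+|z|^2)^p\,dA=O(R^{-M}).$$

3. *Periodization.* Apply the Cauchy–Schwarz inequality with the weight $1+x^2$. The series $\tilde E=\sum_jE(\cdot+j\mathcal L)$ converges locally in $L_2$, hence locally uniformly, and

$$\int_{\mathbb R}\int_0^{\mathcal L}|\tilde E|^2e^{-2Ry^2/\alpha}(1+y^2)^{p-1}\,dx\,dy=O(R^{-M}).$$

Expand $\tilde E=\sum_\omega c_\omega e^{-\alpha\omega^2/(4R)}e^{i\omega z}$. Integrating the equality in (13) against $(1+y^2)^{p-1}$ gives

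$$\mathcal L\sum_\omega|c_\omega|^2(1+\omega^2)^s=O(R^{2s+1/2-M})\to0$$

for large $M$.

Let $u=b+\operatorname{Re}\sum_\omega c_\omega e^{i\omega x}$, with $b$ periodized. Then $K_tu$ is the real part of the periodization of $F$, so it vanishes on $X$. With respect to Lebesgue measure on the rescaled circle, the $L_2$ and $H^s$ norms of $u$ are both of order one. In the original units this means $\|u\|\gtrsim(R/N)^s\|u\|_s$. By (5), the proof of Theorem 2.2 is complete. $\square$

# E Gradient Descent

We work on the event where (10) and (12) hold and put $T=\gamma n$. By (8) and (12), we have $T\ge N\ge\|S\|^2$ and $\gamma\|S\|^2\le1$.

## E.1 Infinite Width

Let $A_0(v)=1-\pi^{-1}\arccos v$ and $A_1(v)=vA_0(v)+\pi^{-1}\sqrt{1-v^2}$ be the arc-cosine kernels, and let $\Sigma$ be the $(L-1)$-fold composition of $A_1$. The NTK of the trained layer is $\Gamma(x\cdot y)$, where $\Gamma=2^{-L}\,\Sigma\,A_0(\Sigma)$. Its integral operator $H$ has norm at most $1/4$.

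At both endpoints, $\Gamma$ has convergent expansions in powers of $v^{1/2}$:

$$\Gamma(1-v)=\Gamma(1)-cv^{1/2}+O(v),\qquad \Gamma(-1+v)=\Gamma(-1)+O(v^{3/2}),\qquad c>0 .$$

For a kernel that is smooth on $(-1,1)$ and has such expansions, the eigenvalues on degree $l$ are asymptotic to a nonzero multiple of $l^{-d}$ (Bietti & Bach, 2021, Theorem 1). For $d=2$ this also follows from two integrations by parts in the angle.

The Taylor coefficients of $\Sigma$ at zero are nonnegative, and the first two are positive. Those of $vA_0(v)$ are nonnegative, and infinitely many are positive. Hence all Taylor coefficients of $\Gamma$ are positive, and so are all eigenvalues. Consequently

$$\|v\|_H:=\|H^{-1/2}v\|\sim\|v\|_{d/2}.$$

**Lemma E.1.** *The operator $E=I-\gamma HS^*S$ satisfies $\|E^nv\|\lesssim\delta^s\|v\|_s$ for $0<s\le d/2$.*

*Proof.* Split $v=v_1+v_2$, where $v_1=P_{a/\delta}v$ and $a^2=A'$. Then

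$$\|v_1\|_H\lesssim\delta^{s-d/2}\|v\|_s,\qquad \|v_2\|\lesssim\delta^s\|v\|_s .$$

With $B=SH^{1/2}$ we have $H^{-1/2}EH^{1/2}=I-\gamma B^*B$, whose spectrum lies in $[0,1]$. The spectral theorem gives $\|E^nv_1\|_H\le\|v_1\|_H$ and $|SE^nv_1|\le T^{-1/2}\|v_1\|_H$. By (10) with smoothness $d/2$ and the lower bound on $T$ in (8),

$$\|E^nv_1\|\lesssim\big(\delta^{d/2}+e^{A\tau/2}T^{-1/2}\big)\|v_1\|_H\lesssim\delta^s\|v\|_s .$$

For the second part, write

$$E^nv_2=v_2-\tilde v,\qquad \tilde v=\gamma HS^*\sum_{j<n}(I-\gamma SHS^*)^jSv_2 . \tag{15}$$

Since $1-(1-\gamma\lambda)^n\le\min\{1,\sqrt{T\lambda}\}$ for $0\le\gamma\lambda\le1$, we have $|S\tilde v|\le|Sv_2|$ and $\|\tilde v\|_H\le\sqrt T\,|Sv_2|$. By (10), (12) and the upper bound on $T$,

$$\|\tilde v\|\lesssim\big(\delta^{d/2}\sqrt T+e^{A\tau/2}\big)|Sv_2|\lesssim\sqrt{\log N}\,e^{-A'\tau/2}\|v_2\|\lesssim\|v_2\| .$$

The last step uses $\tau\gtrsim R$. $\square$

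## E.2 Finite Width

What remains is a lazy training comparison in the sense of Chizat et al. (2019). Let $\Phi(x)=m^{-1/2}\sigma(f^{L-1}(x))$. The Jacobian $J_\theta:\mathbb R^{m\times m}\to L_2$ and the gradient are

$$J_\theta V=m^{-1/2}\sum_{r=1}^mW^L_r\,\mathbf 1[\theta_r\cdot\Phi>0]\;V_r\cdot\Phi,\qquad \nabla\ell^k(\theta)=J_\theta^*S^*S(f_\theta-f).$$

We abbreviate $J_0=J_{\theta^0}$ and $\varepsilon=m^{-1/10}$, and use the Frobenius norm for weights.

**Lemma E.2.** *With high probability, $\|J_0J_0^*-H\|\le\varepsilon$, and $\|J_\theta-J_0\|\le\varepsilon$ whenever $|\theta-\theta^0|\le m^{1/20}$.*

*Proof.* Fix $x,y\in\mathbb S$. Given the previous layer, the $2\times2$ Gram matrix of the normalized activations at $x,y$ is an average of $m$ independent sub-exponential terms. Its mean is a Lipschitz function of the previous Gram matrix near the limiting value, because $A_1'=A_0$ is bounded. By Bernstein's inequality and induction over the layers, all these matrices are within $O(\sqrt{\log m/m})$ of their limits, with probability $1-O(m^{-2})$.

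As $A_0$ is $\frac12$-Hölder, one more application shows that the kernel of $J_0J_0^*$ at $(x,y)$ is within $O((\log m/m)^{1/4})$ of $\Gamma(x\cdot y)$, with the same probability. Its fourth moment is bounded. Hence

$$\mathbb E\|J_0J_0^*-H\|_{HS}^2\lesssim\sqrt{\log m/m}=o(\varepsilon^2).$$

Next, $\|J_\theta-J_0\|_{HS}^2$ is the integral of $|\Phi(x)|^2$ times the fraction of indicators that have changed at $x$. At most $m^{1/10+2/3}$ rows move by more than $m^{-1/3}$. For any other row, a change requires $|\theta^0_r\cdot\Phi(x)|\le m^{-1/3}|\Phi(x)|$. Given $\Phi(x)\neq0$, this has probability at most $m^{-1/3}$. Therefore

$$\mathbb E\sup_\theta\|J_\theta-J_0\|_{HS}^2\lesssim m^{-7/30}=o(\varepsilon^2).$$

Markov's inequality gives both claims. $\square$

## E.3 Convergence: Proof of Theorem 2.3

Work also on the event of Lemma E.2, so that $\|J_0\|\le1$. Let $V^k=\theta^k-\theta^0$, and define the linearized iterates by

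$$\bar V^0=0,\qquad \bar V^{k+1}=\bar V^k-\gamma J_0^*S^*S(\kappa^0+J_0\bar V^k).$$

Since $\|I-\gamma J_0^*S^*SJ_0\|\le1$, we have $|\bar V^k|\le T^2\|\kappa^0\|$ for $k\le n$.

Assume inductively that $|V^j|\le2T^2\|\kappa^0\|$ for $j<k$. This bound is at most $2T^3\le m^{1/20}$. Integrating the Jacobian along the segment from $\theta^0$ to $\theta^j$ gives

$$\|\kappa^j-\kappa^0-J_0V^j\|\le\varepsilon|V^j| .$$

The true update at $V^j$ therefore differs from the linearized update at $V^j$ by at most $C\gamma\|S\|^2\varepsilon T^2\|\kappa^0\|$. The linearized update is nonexpansive, so these errors add up:

$$|V^k-\bar V^k|\lesssim\varepsilon T^4\|\kappa^0\| .$$

Since $\varepsilon\le T^{-7}$, this closes the induction. With $E_m=I-\gamma J_0J_0^*S^*S$ we have $\kappa^0+J_0\bar V^n=E_m^n\kappa^0$, and hence

$$\|\kappa^n-E_m^n\kappa^0\|\lesssim\varepsilon T^4\|\kappa^0\| .$$

Formula (15), for $H$ and for $J_0J_0^*$, shows that $\|E^k\|,\|E_m^k\|\le2T^2$ for $k\le n$. A telescoping sum then gives

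$$\|E_m^n-E^n\|\le n\gamma\varepsilon\|S\|^2(2T^2)^2\lesssim\varepsilon T^6\le T^{-1}\le\delta^s .$$

Together with Lemma E.1, this yields $\|\kappa^n\|\lesssim\delta^s\|\kappa^0\|_s$. None of the events used depends on $f$. $\square$
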